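\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\rar}{\rightarrow}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\KL}{\mathsf{D}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\agr}{\mathrm{agr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\CFB}{C_{A^n\rar B^n}^{FB}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{The Least Information Structure of Finite-Horizon Feedback Capacity for General Patterns of Memory, Cost \& Feedback}
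\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the maximization of directed information
\[
I(A^n\rar B^n)=\sum_{i=0}^n I(A^i;B_i|B^{i-1})
\]
over a finite horizon. Each output may depend on the current input and on a prescribed set of earlier symbols. The cost is a sum of terms that depend on prescribed sets of symbols. Each output is returned noiselessly to the encoder at a prescribed time, or never. For every such pattern we give explicit sets $\cI_i^*$ of past symbols. We prove that an information structure loses nothing, for all time-varying channels and costs with that pattern, if and only if it contains $\cI_i^*$ at every time $i$.

The direct part holds on Borel alphabets and needs no duality or existence hypothesis. In the converse, for each omitted symbol we construct a finite-alphabet channel and cost for which the loss is as large as desired, even if the encoder receives any fixed number of bits in place of that symbol. No cost is used when the pattern allows none.

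The result extends the main theorem of Charalambous, Kourtellaris and Tzortzis from sliding windows and instantaneous feedback to all these patterns, and supplies its converse. For example, if the channel remembers $L$ inputs, the cost remembers $N$ inputs, $L+N\geq1$, and the feedback delay is $\tau$, then the least structure consists of the last $\max\{L+\tau-1,N\}$ inputs and all outputs fed back so far.
\end{abstract}

\section{Introduction}

A channel with memory, used at times $0,\ldots,n$, is a sequence of stochastic kernels $Q_i(db_i|b^{i-1},a^i)$ from inputs $A^i=(A_0,\ldots,A_i)$ and earlier outputs $B^{i-1}$ to the output $B_i$. A channel input distribution is a sequence of kernels $P_i$ that draw $A_i$ from the symbols known to the encoder. Given a cost $c\geq0$ and a level $\kappa\geq0$, the Finite Transmission Feedback Information (FTFI) capacity is
\begin{equation}
\CFB(\kappa)\triangleq\sup\Big\{I_P(A^n\rar B^n):\ \tfrac{1}{n+1}\E^P c(A^n,B^n)\leq\kappa\Big\},\label{ftfi}
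\end{equation}
where $I_P(A^n\rar B^n)$ is directed information \cite{massey} under $P$. Its limit per unit time is the feedback capacity under the conditions of \cite{tm,pwg}. The list of symbols that each $P_i$ reads is the \emph{information structure} of $P$. It determines the size of problem (\ref{ftfi}).

Charalambous, Kourtellaris and Tzortzis \cite{ckt} ask for the information structure of the maximizers, for any given class of channels and costs. Their main theorem \cite[Theorem III.2]{ckt} concerns channels $Q_i(db_i|b^{i-1},a_{i-L}^i)$ and cost terms $\gamma_i(a_{i-N}^i,b^i)$, with instantaneous feedback. Assuming Lagrangian duality when a cost is present, it restricts the supremum to kernels
\begin{equation}
\pi_i(da_i|a_{i-I}^{i-1},b^{i-1}),\qquad I=\max\{L,N\}.\label{old}
\end{equation}
That theorem does not say whether all the symbols in (\ref{old}) are needed. When the memory is not a sliding window, many of them may not be. When some outputs reach the encoder late, the theorem does not apply. In this paper we find exactly which symbols are needed.

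\subsection{Literature Review}

For memoryless channels the empty structure suffices \cite{shannon}. If the channel and cost remember finitely many outputs and no past inputs, a window of outputs suffices \cite{kc}; see also \cite{cb}. For finite-state machine channels and unifilar channels, the current state and the past outputs suffice \cite{ykt,pcvw}, and the outputs can then be summarized by a posterior distribution \cite{ykt,pcvw,tm}. A constant feedback delay is handled by enlarging the state \cite{yk,hspk}. These are all sufficiency results. The absence of any reduction under unbounded input memory is asserted in \cite[Corollary III.1]{ckt}, but no channel showing it is given there. The $Q$-graphs of \cite{spp} address a different question, the compression of the output history of one given channel.

The closest necessary and sufficient condition that we know comes from decision theory. Lauritzen and Nilsson \cite{ln} give a graphical test for observations that a decision maker can ignore in an influence diagram. Van Merwijk, Carey and Everitt \cite{mce} prove that the test is complete for chance variables in soluble diagrams; past decisions are excluded from their theorem. The pay-off in that theory is the expectation of a fixed sum of local utilities. Directed information is not of this form, and the answer is different (Example~\ref{ex:control}).

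\subsection{Channel Models, Transmission Costs and Feedback: Objectives}

We call $A_0,B_0,\ldots,A_n,B_n$ the \emph{symbols}, and $j$ the \emph{time} of $A_j$ and $B_j$. Initial data are fixed, known at both ends, and absorbed in the kernels; see Remark~\ref{rem:init} for random initial data.

\begin{definition}[Patterns]\label{def:pattern}
A \emph{pattern} consists of the following.

\textbf{Channel scopes.} Sets $S_i$ with $\{A_i,B_i\}\subseteq S_i\subseteq\{A^i,B^i\}$. A channel has the pattern if each $Q_i$ depends only on $S_i^-\triangleq S_i\setminus\{B_i\}$. Kernels and alphabets may vary with $i$.

\textbf{Cost scopes.} A family, possibly empty, of nonempty sets of symbols. A cost has the pattern if it is a sum of nonnegative measurable functions, each depending on one cost scope. If the family is empty, then $c=0$.

\textbf{Feedback schedule.} Sets $F_0\subseteq\cdots\subseteq F_n$ with $F_i\subseteq\{B^{i-1}\}$. An input distribution is \emph{admissible} if each $P_i$ depends only on $\cH_i\triangleq\{A^{i-1}\}\cup F_i$.
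\end{definition}

The supremum in (\ref{ftfi}) is over admissible inputs, with $\sup\emptyset=-\infty$. A \emph{scope} is a channel scope or a cost scope. \emph{Full feedback} means $F_i=\{B^{i-1}\}$. The Classes A, B and C of \cite{ckt} are patterns with full feedback whose scopes are windows.

An information structure is a sequence of sets $\cI_i\subseteq\cH_i$. We call it \emph{sufficient} for a pattern if requiring each $P_i$ to depend only on $\cI_i$ leaves (\ref{ftfi}) unchanged, for all Borel alphabets, all channels and costs with that pattern, and all $\kappa$. Our objective is to find all sufficient structures.

\subsection{Methodology \& Main Results}

A scope \emph{meets} a set of times if it contains a symbol whose time is in the set.

\begin{definition}[Renewal times and the structure $\cI^*$]\label{def:star}
\

(a) Two times are \emph{adjacent} if some scope meets both. Let $\cD_r$ be the set of times reachable from $r$ through adjacent times that are all $\geq r$; it includes $r$. Let $\partial_r$ be the set of symbols of time $<r$ that belong to a scope meeting $\cD_r$.

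(b) A time $r$ is a \emph{renewal time} if $\partial_r\subseteq F_r$. Let $\rho(i)$ be the largest renewal time $r$ with $i\in\cD_r$. It exists, because the first time $r$ in the connected component of $i$ has $\partial_r=\emptyset$.

(c) For $j<i$, the input $A_j$ is \emph{active} at $i$ if it belongs to a channel scope not contained in $\cH_i$, or to a cost scope meeting $\{i,\ldots,n\}$.

(d) Put
\begin{align}
R_i&\triangleq\partial_{\rho(i)}\cup\{B_j:\ j<i,\ \rho(j)=\rho(i)\},\nonumber\\
\cA_i&\triangleq\{A_j:\ j<i,\ \rho(j)=\rho(i),\ A_j\text{ is active at }i\},\nonumber\\
\cI_i^*&\triangleq\cA_i\cup(R_i\cap F_i).\label{star}
\end{align}
\end{definition}

At a renewal time $r$, the part $\cD_r$ of the future is tied to the past only through outputs that the encoder already has. The structure $\cI^*$ keeps those outputs. Among the times with the same value of $\rho$, it also keeps all outputs fed back and all active inputs. These sets are found by graph search.

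\begin{theorem}[Least information structure]\label{thm:main}
For every pattern, an information structure $\{\cI_i\}$ is sufficient if and only if $\cI_i\supseteq\cI_i^*$ for $i=0,\ldots,n$.
\end{theorem}

The direct part is Theorem~\ref{thm:direct}. We replace each input kernel by a conditional distribution of the process it generates, and compute the resulting gain exactly. This replacement is a classical device \cite{ds}, used for feedback capacity in \cite{ykt,pcvw}; the new point is the choice of conditioning sets. The sets $\cD_r$ are those of vertex elimination \cite{rtl}, and keeping together all outputs attached to hidden inputs is analogous to collapsibility in graphical models \cite{ae}.

The converse is Theorem~\ref{thm:converse}, which is the main contribution. The difficulty is that an encoder forbidden to read a symbol at time $i$ can copy it beforehand into any spare input. We therefore carry the dependence across the pattern with a bounded number of bits, while the omitted symbol has a much larger alphabet. Two ingredients are borrowed. One is to design a cost so that a chosen input is optimal \cite{grv,vp}. The other is to place copy and masking operations along paths of a graph, as in \cite{mce}.

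Section~\ref{sec:tools} collects notation and known facts. Sections~\ref{sec:direct} and~\ref{sec:converse} prove the two parts. Section~\ref{sec:appl} treats the classes of \cite{ckt}, delayed feedback, and further examples.

\section{Directed Information, Variational Equality and Conditional Independence}\label{sec:tools}

Logarithms are natural, $h$ is the binary entropy, $\KL$ is relative entropy, and $\Ber(p)$ is the Bernoulli distribution. A set of symbols also denotes the corresponding random vector. Symbols with negative index are omitted. All alphabets are Borel spaces, so regular conditional distributions exist and the chain rule for mutual information holds in $[0,\infty]$.

We use the following case of the directed global Markov property. It requires no densities.

\begin{lemma}[\cite{ldll}]\label{lem:markov}
Let $Y_1,\ldots,Y_k$ be random variables, each conditionally independent of its predecessors given a specified subset of them, called its parents. Call a variable together with its parents a \emph{family}. Let $U$ and $W$ be disjoint sets of these variables. If every family that intersects $U$ is contained in $U\cup W$, then $U$ is conditionally independent of the remaining variables given $W$.
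\end{lemma}

On finite alphabets, for every strictly positive distribution $V$ of $B^n$,
\begin{equation}
I_P(A^n\rar B^n)=\E^P\log\frac{\prod_{l=0}^nQ_l(B_l|S_l^-)}{V(B^n)}-\KL(\Pb_{B^n}\|V).\label{var}
\end{equation}
This is immediate from the definition, and underlies the variational equality of \cite{cs}. We also use Pinsker's inequality, and the Donsker--Varadhan inequality on a finite set,
\begin{equation}
\E^{\Pb}f\leq\KL(\Pb\|V)+\log\E^Ve^f.\label{dv}
\end{equation}

\section{Characterization of FTFI Capacity}\label{sec:direct}

We first establish three properties of the sets in Definition~\ref{def:star}, and then prove that $\cI^*$ is sufficient. Put
\[
\cE_i\triangleq\cA_i\cup R_i\cup\{A_i,B_i\}.
\]
Since $\partial_{\rho(i)}\subseteq F_{\rho(i)}$, the set $R_i$ consists of outputs. Every symbol of $\cE_i$ outside $\partial_{\rho(i)}$ has a time $j$ with $\rho(j)=\rho(i)$.

\begin{lemma}[Properties of renewal times]\label{lem:comb}
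\

(a) If $v\in\partial_k$ has time $j$, then $v\in\partial_{\rho(k)}$ or $\rho(j)=\rho(k)$.

(b) A scope whose latest symbol has time $l$ is contained in $\cE_l$.

(c) The set $\cA_i\cup R_i$ is empty, or is contained in $\cE_p$ for some $p<i$.
\end{lemma}

\begin{proof}
Two facts follow from the definition. If $k\in\cD_r$, then $\cD_k\subseteq\cD_r$. If $\partial_k$ contains a symbol of time $j$, then $\cD_k\subseteq\cD_j$.

(a) Let $r=\rho(k)$, so that $\cD_k\subseteq\cD_r$. If $j<r$, then $v\in\partial_r$. If $j\geq r$, then $j\in\cD_r$, and so $\rho(j)\geq r$. Also $k\in\cD_j\subseteq\cD_{\rho(j)}$, and so $\rho(j)\leq r$.

(b) A symbol of the scope with time $j<l$ lies in $\partial_l$. By (a), it lies in $\partial_{\rho(l)}\subseteq R_l$, or else $\rho(j)=\rho(l)$. In the second case an output lies in $R_l$. An input lies in $\cA_l$, because the scope contains a symbol of time $l$, which is not in $\cH_l$.

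(c) Suppose $i$ is not a renewal time. Let $p$ be the largest time $<i$ with $\rho(p)=\rho(i)$; the time $\rho(i)$ is one candidate. Then $R_i=R_p\cup\{B_p\}$. An input of time $<p$ that is active at $i$ is active at $p$, so $\cA_i\subseteq\cA_p\cup\{A_p\}$.

Suppose $i$ is a renewal time. Then $\cA_i=\emptyset$ and $R_i=\partial_i$. If $\partial_i\neq\emptyset$, let $B_p$ be its latest element. Since $\cD_i\subseteq\cD_p$, the other elements are outputs in $\partial_p$. By (a) they lie in $R_p$.
\end{proof}

\begin{theorem}[Direct part]\label{thm:direct}
Fix a pattern, Borel alphabets, and a channel and cost with that pattern. Let $P$ be admissible. Let $\pi_i$ be a version of the conditional distribution of $A_i$ given $\cI_i^*$ under $P$, and let $\pi=\{\pi_i\}$. The following hold.

(a) Every scope has the same distribution under $\pi$ as under $P$. In particular, $\E^\pi c=\E^Pc$.

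(b) For every $i$,
\begin{equation}
I_\pi(A^i;B_i|B^{i-1})=I_P(A^i;B_i|B^{i-1})+I_P(B^{i-1};B_i|R_i).\label{gain}
\end{equation}

(c) The structure $\cI^*$ is sufficient, and
\begin{equation}
\CFB(\kappa)=\sup\sum_{i=0}^nI_\pi(S_i^-;B_i|R_i),\label{char}
\end{equation}
where the supremum is over all inputs $\pi$ with structure $\cI^*$ that satisfy the cost constraint. If $\CFB(\kappa)$ is finite, then under every maximizer of (\ref{ftfi}), $B_i$ is conditionally independent of $B^{i-1}$ given $R_i$.
\end{theorem}

\begin{proof}
We begin with two conditional independence statements. Fix $i$ and write $r=\rho(i)$.

\emph{Claim 1. Under $P$, the input $A_i$ is conditionally independent of $R_i\setminus F_i$ given $\cI_i^*$.}

Apply Lemma~\ref{lem:markov} to $A_0,B_0,\ldots,B_{i-1},A_i$, with $U=R_i\setminus F_i$ and $W=\cI_i^*$. The families are $\{A_k\}\cup\cH_k$ for $k\leq i$, and $S_l$ for $l<i$. Those of the first kind miss $U$, since $F_k\subseteq F_i$.

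Suppose $S_l$ contains $B_j\in U$. Both $\partial_r$ and $\partial_{\rho(l)}$ are contained in $F_i$, so neither contains $B_j$. As $B_j$ lies in $R_i$, and in $\cE_l$ by Lemma~\ref{lem:comb}(b), we get $\rho(l)=\rho(j)=r$. The outputs in $S_l$ therefore lie in $R_l\cup\{B_l\}\subseteq R_i$. The inputs in $S_l$ have times with $\rho$-value $r$, and they are active at $i$ because $B_j\notin\cH_i$. Hence $S_l\subseteq\cA_i\cup R_i=U\cup W$, as required.

\emph{Claim 2. Under any input with structure $\cI^*$, the output $B_i$ is conditionally independent of $B^{i-1}$ given $R_i$.}

Apply Lemma~\ref{lem:markov} to $A_0,B_0,\ldots,A_i,B_i$, with $W=R_i$ and
\[
U=\{B_i\}\cup\{A_j:\ j\leq i,\ \rho(j)=r\}.
\]
The two families of time $l\leq i$ are $\{A_l\}\cup\cI_l^*$ and $S_l$, and both lie in $\cE_l$. If $\rho(l)\neq r$, then $\cE_l$ misses $U$. If $\rho(l)=r$, then $\cE_l\subseteq U\cup W$. This proves the claim.

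(a) We show by induction that $\cE_i$ has the same distribution under $\pi$ and $P$. By Lemma~\ref{lem:comb}(c) and the induction hypothesis, this is true of $\cA_i\cup R_i$. Given $\cA_i\cup R_i$, the input $A_i$ has conditional distribution $\pi_i$ in both cases: under $\pi$ by construction, and under $P$ by Claim 1. Given $\cE_i\setminus\{B_i\}$, which contains $S_i^-$, the output $B_i$ has conditional distribution $Q_i$ in both cases. This completes the induction, and Lemma~\ref{lem:comb}(b) gives (a).

(b) Under any admissible input, expand $I(A^i,B^{i-1};B_i|R_i)$ by the chain rule in two ways. Since $B_i$ depends on $(A^i,B^{i-1})$ only through $S_i^-$, we obtain
\begin{equation}
I(S_i^-;B_i|R_i)=I(A^i;B_i|B^{i-1})+I(B^{i-1};B_i|R_i).\label{chain}
\end{equation}
The left side depends only on the distribution of $\cE_i$, so it is the same under $\pi$ and $P$. Under $\pi$ the last term vanishes, by Claim 2. This gives (\ref{gain}).

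(c) By (a) and (b), $\pi$ is feasible whenever $P$ is, and has at least the same directed information. Formula (\ref{char}) follows from (\ref{chain}) and Claim 2. For a maximizer $P$ with finite value, the last term of (\ref{gain}) must vanish for every $i$.
\end{proof}

\begin{remark}[Other constraints and initial data]\label{rem:init}
\

(a) Whole distributions of scopes are preserved. The direct part therefore also covers any collection of average, peak or probability constraints, each on a single scope.

(b) The random initial data of \cite{ckt} are covered as follows. Add $\max\{I,1\}$ times before $0$, carrying the most recent initial inputs. Let their outputs be constant, except that the last is the whole initial output history, with all the added inputs in its scope. Part (a) of the theorem preserves the distribution of this scope, and (\ref{gain}) holds separately for each $i\geq0$. Since $\cI_i^*\subseteq\{A_{i-I}^{i-1},B^{i-1}\}$, this recovers (\ref{old}) without the duality hypothesis.
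\end{remark}

\section{Converse: Necessity of the Information Structure}\label{sec:converse}

We prove more than necessity. The encoder is restricted at one time only, is denied one symbol, and may replace that symbol by a summary of its whole past.

\begin{theorem}[Converse]\label{thm:converse}
Fix a pattern, a time $i$ and a symbol $u\in\cI_i^*$. There is $\delta>0$, depending only on $n$, with the following property. For every integer $T\geq1$ there are finite alphabets, a channel and a cost $c'$ with that pattern, and an admissible input $P^\circ$, such that
\begin{equation}
I_P(A^n\rar B^n)-\E^Pc'\leq I_{P^\circ}(A^n\rar B^n)-\E^{P^\circ}c'-\delta T\label{gap}
\end{equation}
for every admissible $P$ whose kernel at time $i$ has the form
\begin{equation}
P_i(a_i|\cH_i)=\sum_{w=1}^{2^T}\phi(w|\cH_i)\,\psi\big(a_i\big|\cH_i\setminus\{u\},w\big)\label{blind}
\end{equation}
for some stochastic kernels $\phi,\psi$. Consequently, for $\kappa=\E^{P^\circ}c'/(n+1)$, every such $P$ that satisfies the cost constraint has $I_P(A^n\rar B^n)\leq\CFB(\kappa)-\delta T$.
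\end{theorem}

An input whose structure omits $u$ at time $i$ satisfies (\ref{blind}). Thus Theorems~\ref{thm:direct} and~\ref{thm:converse} together prove Theorem~\ref{thm:main}. The construction has three steps.

\emph{Step 1.} We simulate a cost that couples $A_k$ with a symbol of $\partial_k$, although the two may share no scope.

\emph{Step 2.} We build a channel on which a good encoder must often reproduce, at time $i$, a large secret stored in $u$. In this step costs are also allowed on channel scopes.

\emph{Step 3.} We take $T$ parallel copies and absorb the costs on channel scopes into the channel.

Throughout, we fix
\begin{equation}
d=6(n+1)^2,\qquad q=(4\cdot3^d)^{10},\qquad\varepsilon=\frac{1}{3600\,d\,q^2},\qquad\delta=\frac{1}{1800\,q^2}.\label{const}
\end{equation}

\subsection{Transport of Costs Along Paths}

Each alphabet will be a finite product, whose coordinates we call \emph{components}. A symbol with no component is constant. A \emph{bit} is a binary component of an input. A \emph{local cost} is a real function of the symbols in one scope, of either kind.

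A \emph{probe} of a bit $\xi$ of $A_l$ is a component of $B_l$ that has its own independent $\Ber(\varepsilon)$ coin. It equals $\xi$ when the coin is $1$, and is blank otherwise. A channel is \emph{plain} if no other output component depends on a probe or on its coin.

We realize a plain channel and an admissible input with independent seeds: the coins, one seed for each input, and one for the remaining components of each output. Then:
\begin{quote}
$(*)$ $A_l$ is a function of the seeds other than coins, and of those coins whose probes are components of symbols in $F_l$.
\end{quote}
This follows by induction on $l$. Indeed, $A_l$ is a function of its seed, $A^{l-1}$ and $F_l$. The components of $B^{l-1}$ other than probes are functions of $A^{l-1}$ and of seeds other than coins. Finally, the sets $F_l$ increase.

\begin{lemma}[Transport of a cost]\label{lem:link}
Let $X$ be a bit of $A_k$, let $v\in\partial_k$, and let $\lambda(X,v)\geq0$. One can add at most $4(n+1)$ bits and probes, and define a sum $c_\lambda$ of local costs, so that the following hold in every plain channel containing these components.

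(a) $\E c_\lambda\geq\E\lambda(X,v)$ for every admissible input.

(b) Equality holds when the added bits are certain fixed functions of $X$ and of the added probes already fed back.
\end{lemma}

\begin{proof}
We treat $\lambda(X,v)=Xf(v)$ with $f\geq0$, using at most $2(n+1)$ components. The term $(1-X)\lambda(0,v)$ is treated in the same way, with $0$ and $1$ exchanged.

Since $v\in\partial_k$, there are distinct times $k=k_0,k_1,\ldots,k_\ell$, all $\geq k$, and scopes $C_1,\ldots,C_{\ell+1}$ as follows. For $1\leq s\leq\ell$, the scope $C_s$ meets $k_{s-1}$ and $k_s$. The scope $C_{\ell+1}$ meets $k_\ell$ and contains $v$. The case $\ell=0$ is allowed. Put $\xi_0=X$, add a bit $\xi_s$ to $A_{k_s}$ for $1\leq s\leq\ell$, and add a new probe of each of $\xi_0,\ldots,\xi_\ell$.

Say that a scope \emph{sees} $\xi_s$ if it contains $A_{k_s}$, or if it contains $B_{k_s}$ and the new probe of $\xi_s$ is not blank. There is a \emph{fault} at $s\in\{1,\ldots,\ell\}$ if $C_s$ sees both $\xi_{s-1}$ and $\xi_s$, and they differ. There is a \emph{hit} if $C_{\ell+1}$ sees $\xi_\ell$ and $\xi_\ell=1$. Each of these events is determined by the symbols in one scope.

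A \emph{rule} sets $\xi_0=1$, and gives each $\xi_s$, $s\geq1$, as a function of those new coins whose probes lie in $F_{k_s}$. There are finitely many rules. Call a rule \emph{safe} if it never produces a fault. The rule that sets all bits to $1$ is safe. A safe rule produces a hit when all the new coins are $1$. Hence the least probability $\alpha$ of a hit, among safe rules, is positive. Define
\[
c_\lambda=\frac{f(v)}{\alpha}\,\one\{\text{hit}\}+\frac{\max f}{\varepsilon^{\ell+1}}\,\#\{\text{faults}\}.
\]

(a) Condition on all seeds except the $\ell+1$ new coins. This fixes $X$ and $v$, which are generated before any of those coins is used. If $X=0$, we use $c_\lambda\geq0$. If $X=1$, then by $(*)$ the added bits follow a rule. If that rule is safe, the first term of $c_\lambda$ has conditional mean at least $f(v)$. If it is not, the second term does, because every outcome of the coins has probability at least $\varepsilon^{\ell+1}$.

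(b) If $X=0$, set all added bits to $0$. If $X=1$, use a safe rule attaining $\alpha$. This is admissible, since a probe reveals its coin and $A_k\in\cH_{k_s}$ for $s\geq1$.
\end{proof}

\subsection{The Basic Channel}

Let $\Phi=\{\frac12+\frac{s}{2q}:s=1,\ldots,q\}$. For $\theta\in[\frac12,1]$ and $x\in\{0,1\}$, put
\[
\beta(\theta)=\frac{1}{1+e^{2\theta}},\qquad g(x,\theta)=x\theta^2-\log(1-\beta(\theta)).
\]
Then $\frac19<\beta(\theta)<\frac12$ and $g\geq0$. Let $\mu$ be the distribution on $\{0,1\}\times\Phi$ under which $\theta$ is uniform and $\mu(x=1|\theta)=\beta(\theta)/\theta$. It is strictly positive. Since $\log\frac{1-\beta(\theta)}{\beta(\theta)}=2\theta$, for $a,\theta\in\Phi$ we have
\begin{equation}
\KL\big(\Ber(xa)\big\|\Ber(\beta(\theta))\big)-x\big(a^2-h(a)\big)=g(x,\theta)-x(a-\theta)^2.\label{square}
\end{equation}

Let $r=\rho(i)$ and $\cK=\{k\leq i:\rho(k)=r\}$. The basic channel and its cost have three parts.

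\textbf{1) Hidden bits.} For each $k\in\cK$, give $A_k$ a bit $X_k$. A time $k\in\cK\setminus\{r\}$ is not a renewal time, so we can choose $v\in\partial_k\setminus F_k$. Let $p(k)<k$ be its time. As $\partial_r\subseteq F_k$, Lemma~\ref{lem:comb}(a) gives $p(k)\in\cK$. Add the components and cost of Lemma~\ref{lem:link}, for the bit $X_k$ and the following $\lambda$.
\begin{itemize}
\item If $v=A_{p(k)}$, take $\lambda=\one\{X_k\neq X_{p(k)}\}$.
\item If $v=B_{p(k)}$, add a probe of $X_{p(k)}$, and take $\lambda=\varepsilon^{-1}\one\{\text{this probe equals }1-X_k\}$.
\end{itemize}
In the second case $v\notin F_k$, so by $(*)$ the coin of the probe is independent of $(X_k,X_{p(k)})$. In both cases, therefore,
\begin{equation}
\E\lambda=\Pb\{X_k\neq X_{p(k)}\}.\label{copy}
\end{equation}

\textbf{2) The test at time $i$.} Give $A_i$ a component $\hat\Theta\in\Phi$, and give $B_i$ a component $Y$ drawn from $\Ber(X_i\hat\Theta)$. Add the cost $X_i(\hat\Theta^2-h(\hat\Theta))$.

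\textbf{3) The secret.} Give $u$ a component $\Theta\in\Phi$. We also define a function $\Theta'\in\Phi$ of the outputs, which is the decoder's version of $\Theta$. By (\ref{star}) there are three cases.

\emph{Case 1: $u\in\partial_r$.} Here $u$ is an output. Let $\Theta$ be independent uniform noise, and let $\Theta'=\Theta$. Add the components and cost of Lemma~\ref{lem:link} with $k=r$, $v=u$ and $\lambda=g(X_r,\Theta)$.

\emph{Case 2: $u=B_j$ with $j\in\cK$.} Draw $\Theta$ from $\mu(\cdot|X_j)$, and let $\Theta'=\Theta$. Add the cost $g(X_j,\Theta)+\log(q\,\mu(\Theta|X_j))$.

\emph{Case 3: $u=A_j$ with $j\in\cK$.} The encoder chooses $\Theta$. Add the cost $g(X_j,\Theta)+\log q$. Since $A_j$ is active at $i$, at least one of the following applies, and we use one.
\begin{itemize}
\item[(3a)] $A_j\in S_l$ for some $l$ with $B_l\notin F_i$. Give $B_l$ a component $\Theta'$ equal to $\Theta$.
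\item[(3b)] $A_j\in S_l$, where $B_l\in F_i$ and $S_l$ contains an output $B_{l'}\notin F_i$. Identify $\Phi$ with $\mathbb Z_q$. Give $B_{l'}$ an independent uniform component $\Gamma\in\mathbb Z_q$, and give $B_l$ the component $Z=\Theta+\Gamma$. Put $\Theta'=Z-\Gamma$.
\item[(3c)] $A_j$ lies in a cost scope that meets a time $l\geq i$. Give $A_l$ a component $\Theta'\in\Phi$, which the channel copies into $B_l$. Add the local cost $2\cdot\one\{\Theta'\neq\Theta\}$.
\end{itemize}
Outside (3b), let $Z$ be constant. Put $X_*=X_r$ in Case 1, and $X_*=X_j$ otherwise.

The basic channel is plain and has the given pattern. Its total cost $c$ is a sum of local costs. Lemma~\ref{lem:link} was used at most $n+1$ times, so there are at most $d$ bits and probes. By construction:
\begin{quote}
$(**)$ every component of a symbol in $\cH_i\setminus\{u\}$ is a bit, a probe, or $Z$.
\end{quote}

Define a strictly positive distribution $V$ of the outputs as follows. The one or two $q$-ary output components are independent and uniform. Given them, $Y$ is $\Ber(\beta(\Theta'))$. The probes are independent of these and of each other; each is blank with probability $1-\varepsilon$, and is otherwise uniform. Under $V$, the variable $\Theta'$ is uniform and independent of $Z$. Put
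\[
\Psi=\log\frac{\prod_lQ_l(B_l|S_l^-)}{V(B^n)}-c,\qquad
\Sigma=X_i(\hat\Theta-\Theta)^2+\one\{\Theta'\neq\Theta\}.
\]
Let $\eta$ be $\varepsilon\log2$ times the number of probes. By (\ref{const}), $\eta\leq\delta/2$.

\begin{lemma}[Pay-off of the basic channel]\label{lem:basic}
\

(a) For every admissible input, $\E\Psi\leq\eta-\E\Sigma$. This remains true when the basic channel runs in parallel with other plain channels with independent noise, under a joint admissible input.

(b) There is an admissible input for which $\E\Psi=\eta$ and $\KL(\Pb_{B^n}\|V)\leq\eta$.
\end{lemma}

\begin{proof}
(a) The logarithm in $\Psi$ is a sum over output components. We bound four contributions to $\E\Psi$.

A probe contributes $\log2$ when it is not blank, and $0$ otherwise. The probes together have mean contribution $\eta$.

The $q$-ary output components contribute $0$ in Case 1, $\log(q\,\mu(\Theta|X_j))$ in Case 2, and $\log q$ in Case 3. After the costs of part 3 are subtracted, the mean is at most
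\[
-\E g(X_*,\Theta)-2\,\Pb\{\Theta'\neq\Theta\}.
\]
In Case 1 this uses Lemma~\ref{lem:link}(a).

The functions $\log\beta$ and $\log(1-\beta)$ are $2$-Lipschitz on $[\frac12,1]$. So replacing $\Theta'$ by $\Theta$ in $\log V(Y|\Theta')$ changes it by at most $\one\{\Theta'\neq\Theta\}$. The variables $\Theta,X_i,\hat\Theta$ are all generated before $Y$. By (\ref{square}), the contribution of $Y$, minus the cost of part 2, has mean at most
\[
\E g(X_i,\Theta)-\E X_i(\hat\Theta-\Theta)^2+\Pb\{\Theta'\neq\Theta\}.
\]

Iterating $p(\cdot)$ leads from every time in $\cK$ to $r$. By Lemma~\ref{lem:link}(a) and (\ref{copy}), the costs of part 1 therefore have mean at least
\[
\sum_{k\in\cK\setminus\{r\}}\Pb\{X_k\neq X_{p(k)}\}\geq\Pb\{X_i\neq X_*\}\geq\E\big[g(X_i,\Theta)-g(X_*,\Theta)\big].
\]
Adding the first three contributions and subtracting the last gives $\E\Psi\leq\eta-\E\Sigma$. Each step is also valid in a larger plain channel.

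(b) Generate $(X_r,\Theta)$ with distribution $\mu$, as follows. In Case 1, draw $X_r$ from $\mu(\cdot|\Theta)$, which is admissible since $u\in F_r$. In Cases 2 and 3, draw $X_r$ from its marginal. In Case 3, also draw $\Theta$ from $\mu(\cdot|X_r)$. Set $X_k=X_r$ for all $k\in\cK$. Set $\hat\Theta=\Theta$, which is admissible since $u\in\cH_i$. In (3c), set $\Theta'=\Theta$. Choose the remaining bits by Lemma~\ref{lem:link}(b).

Every inequality in (a) is now an equality, and $\Sigma=0$. Thus $\E\Psi=\eta$. Moreover,
\[
\Pb\{Y=1|\Theta=\theta\}=\theta\,\mu(x=1|\theta)=\beta(\theta),
\]
and in (3b) the variable $\Gamma$ is independent of $(\Theta,Y)$. So the output components other than probes have the same distribution as under $V$, and they are independent of the coins. Bounding the probability of the probe values by that of their coins gives $\Pb_{B^n}(b^n)\leq2^{e(b^n)}V(b^n)$, where $e(b^n)$ is the number of probes that are not blank. Hence $\KL(\Pb_{B^n}\|V)\leq\E e(B^n)\log2=\eta$.
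\end{proof}

\subsection{Removal of Auxiliary Costs and Proof of the Converse}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Run $T$ copies of the basic channel in parallel, with independent noise. From now on $\Theta,\Theta',\hat\Theta,Y,Z$ are vectors of length $T$, and $\Psi,\Sigma,c$ are sums over the copies. Since the alphabets are finite, we can write
\[
c=c'+\sum_{l=0}^nc_l+\zeta.
\]
Here $c'$ is a cost with the given pattern, $c_l\geq0$ depends only on $S_l$, and $\zeta$ is a constant.

\emph{The final channel.} For a large integer $m$, give each $A_l$ one more component $G_l\in\{1,\ldots,m\}$, and each $B_l$ one more component $\tilde G_l$. It is drawn after the other components of $B_l$. It is an erasure with probability $c_l/\log m$, and equals $G_l$ otherwise. This channel has the given pattern, and we take $c'$ as its cost. Below, $o(1)$ tends to $0$ as $m\to\infty$ with $T$ fixed, uniformly over admissible inputs.

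Let $W$ give probability $1/\log m$ to the erasure and be uniform on the other $m$ letters. Given $G_l$ and $c_l$, the relative entropy of the distribution of $\tilde G_l$ with respect to $W$ is
\begin{equation}
\log m-c_l+\KL\Big(\Ber\big(\tfrac{c_l}{\log m}\big)\Big\|\Ber\big(\tfrac1{\log m}\big)\Big).\label{filler}
\end{equation}
The last term is $o(1)$, since $c_l$ is bounded. Put
\[
V_m=V^{\otimes T}\otimes W^{\otimes(n+1)},\qquad\Delta=\KL(\Pb_{B^n}\|V_m),\qquad\omega=(n+1)\log m+\zeta.
\]
By (\ref{var}) and (\ref{filler}), every admissible $P$ satisfies
\begin{equation}
\mathcal J(P)\triangleq I_P(A^n\rar B^n)-\E c'=\omega+\E\Psi-\Delta+o(1).\label{J}
\end{equation}

\emph{The input $P^\circ$.} Use the input of Lemma~\ref{lem:basic}(b) independently on each copy, and let the $G_l$ be independent and uniform. Then $\E\Psi=T\eta$. Given all the variables of the $T$ copies, the $\tilde G_l$ are independent, and the relative entropy of each with respect to $W$ is the last term of (\ref{filler}). The chain rule and convexity of $\KL$ give $\Delta\leq T\eta+o(1)$. Therefore
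\begin{equation}
\mathcal J(P^\circ)\geq\omega-o(1).\label{good}
\end{equation}

\emph{An arbitrary input.} Given $P$, let $\bar\Pb$ and $\bar\E$ refer to the same input kernels, with the erasures of the $\tilde G_l$ suppressed. The two systems can be coupled to agree until the first erasure. Their total variation distance is thus at most $\sum_l\max c_l/\log m=o(1)$. The variable $\Psi$ is bounded on both supports, independently of $m$. With erasures suppressed the channel is plain, so Lemma~\ref{lem:basic}(a) applies to each copy. Writing $\sigma=\bar\E\Sigma$, we obtain from (\ref{J})
\begin{equation}
\mathcal J(P)\leq\omega+T\eta-(\sigma+\Delta)+o(1).\label{any}
\end{equation}
It remains to show that $\sigma+\Delta$ is large under (\ref{blind}). Let $\agr(\cdot,\cdot)$ count the coordinates in which two vectors of $\Phi^T$ agree. We bound $\bar\E\,\agr(\hat\Theta,\Theta)$ from both sides.

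\emph{Lower bound.} Under $V_m$ the coordinates of $Y$ are independent, and each equals $1$ with probability greater than $\frac19$. The relative entropies of the $T$ marginals of $Y$ therefore sum to at most $\Delta$. By the Pinsker and Cauchy--Schwarz inequalities, the expected number of ones in $Y$ under $\Pb$ is at least $T/9-\sqrt{T\Delta/2}$. In each copy, $Y=1$ implies $X_i=1$. Distinct points of $\Phi$ differ by at least $1/(2q)$. Hence
\begin{equation}
\bar\E\,\agr(\hat\Theta,\Theta)\geq\frac T9-\sqrt{T\Delta/2}-4q^2\sigma-o(1).\label{lower}
\end{equation}

\emph{Upper bound.} Suppose (\ref{blind}) holds. Realize $\psi$ with a seed $\Omega$ that is independent of $w$ and of all symbols of time $<i$. Put $O=(\tilde G^{i-1},Z)$. Under $\bar\Pb$ we have $G_l=\tilde G_l$. By $(**)$, the symbols in $\cH_i\setminus\{u\}$ are then determined by $O$ and by at most $dT$ bits and probes. So $\hat\Theta$ belongs to a list $\mathcal L(\Omega,O)\subseteq\Phi^T$ of size at most $(2\cdot3^d)^T$, obtained by running over $w$ and over these bits and probes. If $O$ contains an erasure, let the list be any single vector. Define
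\[
\varphi(\theta,o)=\E_\Omega\max_{y\in\mathcal L(\Omega,o)}\agr(y,\theta).
\]
This function takes values in $[0,T]$, and is $1$-Lipschitz in $\theta$ for the Hamming distance. As $\Omega$ is independent of $(\Theta,O)$,
\[
\bar\E\,\agr(\hat\Theta,\Theta)\leq\bar\E\varphi(\Theta,O)\leq\bar\E\varphi(\Theta',O)+\sigma\leq\E\varphi(\Theta',O)+\sigma+o(1).
\]
The pair $(\Theta',O)$ is a function of the outputs. Under $V_m$, the vector $\Theta'$ is uniform and independent of $O$. For a fixed $y$, the mean of $q^{\agr(y,\Theta')}$ under $V_m$ is $(2-1/q)^T\leq2^T$. Jensen's inequality and summation over the list give
\[
\E^{V_m}q^{\varphi(\Theta',O)}\leq(4\cdot3^d)^T=q^{T/10}.
\]
Apply (\ref{dv}) to $f=\varphi\log q$. Since $\log q\geq1$, we get $\E\varphi(\Theta',O)\leq T/10+\Delta$. Thus
\begin{equation}
\bar\E\,\agr(\hat\Theta,\Theta)\leq\frac T{10}+\Delta+\sigma+o(1).\label{upper}
\end{equation}

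\emph{Conclusion.} Combine (\ref{lower}) and (\ref{upper}), and use $\sqrt{T\Delta/2}\leq T/360+45\Delta$. For all large $m$,
\[
\frac T{180}\leq(4q^2+1)\sigma+46\Delta\leq5q^2(\sigma+\Delta).
\]
That is, $\sigma+\Delta\geq2\delta T$. Since $\eta\leq\delta/2$, inequality (\ref{any}) gives $\mathcal J(P)\leq\omega-\frac32\delta T+o(1)$. Together with (\ref{good}), this proves (\ref{gap}) for one sufficiently large $m$ and all $P$ satisfying (\ref{blind}). If also $\E^Pc'\leq\E^{P^\circ}c'$, then (\ref{gap}) gives
\[
I_P(A^n\rar B^n)\leq I_{P^\circ}(A^n\rar B^n)-\delta T\leq\CFB(\kappa)-\delta T.\qedhere
\]
\end{proof}

\begin{remark}[Scope of the converse]
The converse concerns the class of all channels with a pattern, as do the structural theorems of \cite{ckt}. The channels constructed are time-varying, and their alphabets are large and grow with $T$. A particular channel may need fewer symbols. Nor does the theorem exclude real-valued summaries, such as the posterior distributions of \cite{ykt,pcvw}.
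\end{remark}

\section{Applications}\label{sec:appl}

\subsection{Channels and Transmission Costs of Class A, B or C with Delayed Feedback}

Let $L,M,N,K\in\{0,1,\ldots,\infty\}$. Take the channel scopes $\{A_{i-L}^i,B_{i-M}^i\}$ and the cost scopes $\{A_{i-N}^i,B_{i-K}^i\}$. In \cite{ckt}, Class A corresponds to $M=\infty$ for channels and $K=\infty$ for costs, Class B to $L=\infty$ and $N=\infty$, and Class C to finite values. Let $F_i=\{B^{i-\tau}\}$, where $\tau\geq1$ is the feedback delay.

\begin{corollary}[Sliding windows]\label{cor:windows}
Put $I=\max\{L,N\}$ and $J=\max\{M,K\}$. The least sufficient structure is as follows.

(a) If $I=J=0$, then $\cI_i^*=\emptyset$.

(b) If $I=0$, $J\geq1$ and $\tau=1$, then $\cI_i^*=\{B_{i-J}^{i-1}\}$.

(c) In all other cases,
\[
\cI_i^*=\{A_{i-I_\tau}^{i-1},B^{i-\tau}\},\qquad I_\tau=\max\{L+\tau-1,N\}.
\]
For the problem with no cost, the same statements hold with $N=K=0$.
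\end{corollary}

\begin{proof}
In (a), every $\partial_r$ is empty. Otherwise $\cD_r=\{r,\ldots,n\}$ and $\partial_r=\{A_{r-I}^{r-1},B_{r-J}^{r-1}\}$. In (b), every time is a renewal time. In (c), for $r\geq1$ the set $\partial_r\setminus F_r$ contains $A_{r-1}$ or $B_{r-1}$, so $\rho\equiv0$. The scope $S_l$ fails to lie in $\cH_i$ exactly when $l>i-\tau$. Hence $A_j$ is active at $i$ exactly when $j\geq i-\tau+1-L$ or $j\geq i-N$. Deleting the cost scopes $\{A_i,B_i\}$ changes none of these sets.
\end{proof}

\begin{remark}[Relation to earlier structures]
\

(a) For $\tau=1$, no symbol can be removed from the structure of \cite{kc}, or from (\ref{old}) when $I\geq1$. In particular, one symbol of input memory makes every past output necessary, even if $M=K=0$. Taking $L=\infty$ or $N=\infty$ proves the absence of a reduction asserted in \cite[Corollary III.1]{ckt}.

(b) Absorbing the memory of the cost in the channel state, and then enlarging the state as in \cite{hspk}, retains $\max\{L,N\}+\tau-1$ inputs. The exact number $I_\tau$ is smaller whenever $N>L$ and $\tau>1$.

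(c) If $I=0$ and $1\leq J<\infty$, then $J$ outputs suffice for $\tau=1$. For $\tau=2$, all outputs fed back are needed.
\end{remark}

\subsection{Patterns That Are Not Sliding Windows}

In these examples there are no cost scopes, and feedback is full unless stated otherwise.

\begin{example}[Frames with guard intervals]
Divide time into consecutive frames, and let $t(i)$ be the first time of the frame containing $i$. Suppose that inputs interfere only within a frame, while output memory crosses frames:
\[
S_i=\{A_{\max\{i-L,t(i)\}}^i,B_{i-M}^i\},\qquad L\geq1.
\]
The renewal times are the first times of the frames, and
\[
\cI_i^*=\{A_{\max\{i-L,t(i)\}}^{i-1},B_{t(i)-M}^{i-1}\}.
\]
For bounded frames and finite $M$, its size is bounded in $i$. The structure (\ref{old}) keeps all past outputs.
\end{example}

\begin{example}[Dependence on the first transmission]
Let $i\geq1$. In all three cases below, $\cD_i=\{i\}$.

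(a) If $S_i=\{B_0,A_i,B_i\}$, every time is a renewal time and $\cI_i^*=\{B_0\}$.

(b) If $S_i=\{A_0,A_i,B_i\}$, then $\rho\equiv0$ and $\cI_i^*=\{A_0,B^{i-1}\}$. Here (\ref{old}) keeps the entire past.

(c) If the scopes are as in (a), and $B_0$ is the only output never fed back, then $\rho\equiv0$ and every past input is active. Thus $\cI_i^*=\cH_i$. The loss of one feedback symbol makes the whole available past necessary.
\end{example}

\begin{example}[Difference from stochastic optimal control]\label{ex:control}
Let $n=3$, with
\[
S_1=\{A_0,A_1,B_1\},\qquad S_2=\{A_0,A_2,B_2\},\qquad S_3=\{A_1,A_3,B_3\}.
\]
For a pay-off that is a fixed sum of functions of these scopes, $A_2$ needs to read only $\partial_2=\{A_0\}$. For directed information, $\rho\equiv0$ and $\cI_2^*=\{A_0,A_1,B_0,B_1\}$. Each of these four symbols is needed.
\end{example}

\section{Conclusion}

We determined the least information structure that attains FTFI capacity for all channels and costs with a given pattern, assuming that each output may depend on the current input and that feedback is noiseless and follows a fixed schedule. The structure is read from the renewal times of the pattern. It suffices on Borel alphabets, and omitting any one of its symbols can cause an arbitrarily large loss on finite alphabets.

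The converse uses large alphabets and time-varying kernels. We have not determined whether the same structure remains least for binary alphabets, or for the per unit time capacity of time-invariant channels.

\end{document}
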